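# Global Convergence of Kernelized Proximal Regularization without Uniform Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study meta-learning with a deep kernel and a learnable proximal regularizer. Jiang, Kwok and Zhang proved that their MetaProx algorithm approaches the global minimum at rate $\mathcal O(1/\sqrt T)$, assuming a strongly convex loss and a uniformly conditioned tangent kernel. However, this kernel is singular for every network once many tasks share their inputs, as in episodic training. We prove global convergence without the conditioning assumption. For deep kernels that contain a fixed, strictly positive definite factor, our results hold for every smooth network and every initialization of its weights. The last iterate converges linearly in regression with random splits, and at rate $\tilde{\mathcal O}(1/T)$ in episodic classification with the cross-entropy loss. Neither bound depends on the number of tasks, and the dependence of the second on $T$ is optimal up to logarithms.

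## 1 Introduction

A learner that has met many related tasks should need few examples to solve another. *Meta-learning* pursues this goal with two nested procedures: a base learner fits each task on its support set, and a meta-learner adjusts shared parameters according to the loss on the query set. R2D2 [3] and MetaOptNet [9] share a deep kernel across tasks. MetaProx, due to Jiang, Kwok and Zhang [8], also learns the function around which the base learner is regularized. We call this function the *prior mean*.

The meta-loss is non-convex. Nevertheless, Theorem 2 of [8] bounds the optimality gap of the best stochastic iterate by $\mathcal O(1/\sqrt T)$, and gives a linear rate for full gradients. It requires a strongly convex loss and a globally smooth meta-loss. It also assumes *uniform conditioning*: the tangent kernel of all query predictions in all tasks has eigenvalues bounded away from zero at every parameter.

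In practice, tasks are drawn from a common pool of examples, and there are far more tasks than examples. We will see that uniform conditioning is then impossible, however wide the network. Moreover, the cross-entropy loss is not strongly convex.

In this paper, we prove global convergence in this setting, using the same stochastic gradient update. We require only that the deep kernel matrix of the distinct inputs stay non-singular. A suitable choice of kernel guarantees this for every network. When query inputs are not shared, uniform conditioning becomes a consequence, and the stochastic rate is linear. When they are shared, we obtain a linear rate for regression with random splits and $\tilde{\mathcal O}(1/T)$ for classification with a bilinear prototype prior mean.

The classification result has two new ingredients. One is a direction in parameter space that raises every query margin in every task while leaving the base learner's dual solution unchanged. The other is a Lyapunov function that allows this direction to change as the network trains.

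**Notations.** $\|\cdot\|$ is the norm of the relevant Hilbert space, or the operator norm for matrices. $\|\cdot\|_F$ is the Frobenius norm and $\circ$ the entrywise product. With $c$ outputs, a kernel block $K$ acts as $K\otimes I_c$. The notation $\tilde{\mathcal O}$ hides powers of $\log T$.

## 2 Related Work

Let $\mathcal X$ be a pool of $N$ distinct inputs. A task $\tau$ has disjoint labeled support and query sets $S,Q\subset\mathcal X$, of sizes $n$ and $n_q$. Tasks are drawn from a distribution $p$ on a finite collection $\mathcal T$. A network with weights $\phi$ and a base kernel define the deep kernel
$$\mathcal K_\phi(x,x')=\langle\Phi_\phi(x),\Phi_\phi(x')\rangle,$$
with features in a Hilbert space $\mathcal H$, normalized so that $\|\Phi_\phi(x)\|\le1$. Its $N\times N$ matrix on the pool is $K=K_\phi$.

Given a prior mean $F$ with parameter $\theta$ and a convex loss $\ell\ge0$, the base learner minimizes $\sum_{x\in S}\ell(f(x),y_x)+\frac\lambda2\|f-F\|_{\mathcal H}^2$. Its prediction at a query $q$ is determined by
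$$\hat y_q=F_q+K_{qS}\alpha,\qquad u=F_S+K_{SS}\alpha,\qquad \lambda\alpha=-\nabla\ell(u),\tag{1}$$
where $\nabla\ell(u)$ stacks the loss gradients on $S$. With $w=(\theta,\phi)$, the task loss and the meta-loss are
$$L_\tau(w)=\frac1{n_q}\sum_{q\in Q}\ell(\hat y_q,y_q),\qquad L(w)=\mathbb E_{\tau\sim p}L_\tau(w).$$
Let $J$ be the Jacobian of all query predictions with respect to $w$. The tangent kernel in [8] is $JJ^*$.

A conditioned tangent kernel and a strongly convex loss give a Polyak–Łojasiewicz (PL) inequality. Linear convergence of stochastic gradient descent then follows from known arguments, even when the inequality holds only on a ball [1, 2, 11, 16]. Liu et al. [10] permit larger steps under an additional aiming condition. In meta-learning, Wang, Sun and Li [18] prove linear convergence of full-batch MAML with wide networks and the square loss. Their rate is also governed by the least eigenvalue of a kernel indexed by task–query pairs. Our Theorem 1 uses the known passage from a local PL inequality to a linear rate. Its contribution is to prove the inequality, including in a case where $JJ^*$ is singular.

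Denevi et al. [5] introduce prior means that depend on the task data, and optimize a convex surrogate with fixed features. Our classification prior is of this type, but we analyze the actual query loss while the network trains.

For the logistic loss, Ji and Telgarsky [7] compare the iterates with a fixed separator scaled by $\log(1/\epsilon)$. Frei and Gu [6] abstract such arguments as proxy convexity, and our Theorem 3 follows this scheme. When the separating direction varies, their proxy PL theorem gives $\mathcal O(1/\sqrt T)$ for a surrogate of the classification error. That bound concerns the best full-batch iterate and needs global smoothness. Our Theorem 2 allows a varying direction and bounds the loss itself by $\tilde{\mathcal O}(1/T)$, at the last stochastic iterate and under local smoothness.

## 3 Proximal Regularization without Uniform Conditioning

### 3.1 Separate Tasks versus Shared Inputs

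We consider three settings.

**(A)** *Regression with separate queries.* No query input of a task occurs in another task, $p$ is uniform, and $\ell(\cdot,y)$ is $\rho$-strongly convex with minimum zero.

**(B)** *Regression with shared inputs.* The tasks are arbitrary, their labels come from one vector $y\in\mathbb R^N\setminus\{0\}$, and $\ell$ is the square loss $\frac12\|\hat y-y\|^2$. The tasks are *randomly split* if, given $S\cup Q$, the set $Q$ is a uniformly random subset of size $n_q$.

**(C)** *Episodic $c$-way $k$-shot classification.* Every input has a class. A task selects $c\ge2$ classes, numbers them arbitrarily, and takes $k$ support inputs from each. Its queries come from the selected classes. Labels are one-hot, and $\ell$ is the cross-entropy or the square loss.

The following Proposition applies to the prior means of Section 3.2. Proofs are collected in the appendix.

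**Proposition 1.** *If $|\mathcal T|n_q>2N^2$, then $JJ^*$ is singular at every parameter, for every differentiable feature map.*

For example, the training pool of *mini-ImageNet* has $N=38{,}400$, so $2N^2<3\times10^9$. The number of possible 5-way 1-shot tasks exceeds $600^5>7\times10^{13}$.

Global smoothness is also too much to ask. Take the network $z=\phi x$, the linear kernel, the prior mean $\theta z$, the support example $(0,0)$ and the query example $(1,0)$. These satisfy the smoothness assumptions of [8], but $L=\theta^2\phi^2/2$ has an unbounded Hessian. We therefore use only local smoothness, and prove that the iterates stay in a bounded set.

### 3.2 Proposed Kernels and Prior Means

Fix a scale $s>0$. In regression, where $c=1$, the prior mean is a free element of the kernel's function space, as in [8]:
$$F(x)=s\langle\theta,\Phi_\phi(x)\rangle,\qquad\theta\in\mathcal H.\tag{2}$$

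A trained network may map different inputs to the same feature [17]. The first two kernels below exclude this for all weights. Multiplying a deep kernel by an input kernel is a safeguard already used in two-sample testing [12]. Part (iii) is a standard genericity argument [15].

**Proposition 2.** *Let $\mathcal K_0$ be a fixed kernel with matrix $K_0\succeq\mu_0I$ on $\mathcal X$, and let $\mathcal K'_\phi$ be any deep kernel.*

*(i) If $\mathcal K'_\phi(x,x)=1$ for all $x$, the product kernel $\mathcal K_0\mathcal K'_\phi$ has $K_\phi\succeq\mu_0I$ for all $\phi$.*

*(ii) The sum kernel $(\mathcal K_0+\mathcal K'_\phi)/2$, with concatenated features, has $K_\phi\succeq(\mu_0/2)I$ for all $\phi$.*

*(iii) Consider a fully connected tanh network with biases, whose last hidden layer $z$ has width $m\ge N$. The linear kernel $z^\top z'/m$ has $K_\phi\succ0$ for almost every $\phi$.*

An instance of (i) is the Gaussian kernel applied to the concatenation $(x,\mathrm{NN}(x;\phi))$. Here $\mu_0>0$ because the inputs are distinct.

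**Classification.** Class numbers change between tasks, so the prior mean must depend on the support set. Let $\bar\Phi_j$ be the mean feature of the support inputs numbered $j$. We use
$$F(x)_j=s\langle\Phi_\phi(x),\theta\,\bar\Phi_j\rangle,\qquad j=1,\dots,c,\tag{3}$$
where $\theta$ lies in the Hilbert space of Hilbert–Schmidt operators on $\mathcal H$. The experiments of [8] weight prototype similarities by scalars. Equation (3) instead learns the bilinear form that measures similarity.

**Algorithm.** MetaProx starts from $\theta_1=0$ and an arbitrary $\phi_1$. At step $t$, it draws $b\ge1$ independent tasks, solves (1) for each, and sets
$$w_{t+1}=w_t-\eta g_t,$$
where $g_t$ is the average of their gradients $\nabla L_\tau(w_t)$. The full gradient $g_t=\nabla L(w_t)$ is also allowed. We write $L_t=L(w_t)$. Since $L\ge0$, any bound on $L_t$ bounds the global optimality gap.

### 3.3 Theoretical Analysis

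**Assumption 1** (Local smoothness). *The loss $\ell(\cdot,y)$ is $C^3$. The weight vector $\phi$ is finite-dimensional, and $\phi\mapsto\Phi_\phi(x)$ is $C^2$.*

**Lemma 1.** *Under Assumption 1, for each $R$ there is $\beta=\beta(R)\ge1$ such that, for all tasks and all $\|w-w_1\|\le R+1$,*
$$\|\nabla L_\tau\|\le\beta,\qquad\|\nabla L_\tau\|^2\le\beta L_\tau,\qquad\|\nabla^2L_\tau\|\le\beta.$$
*For the cross-entropy, also $\|\nabla L_\tau\|\le\beta L_\tau$ and $\|\nabla^2L_\tau\|\le\beta L_\tau$. In (B) and (C), $\beta$ can be taken polynomial in $R,s,n,c,1/\lambda$, the largest label magnitude, and a bound on the first two derivatives of $\Phi_\phi$ on this ball.*

**Assumption 2** (No collapse within radius $R$). *$K_\phi\succeq\mu I$, with $\mu>0$, whenever $\|\phi-\phi_1\|\le R$.*

This condition involves neither the tasks nor the derivatives of the network. Corollary 1 below verifies it. We begin with regression. Let $p_{\min}$ be the minimum, over $x\in\mathcal X$, of the probability that a uniformly chosen query of a random task equals $x$.

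**Theorem 1.** *Consider (A), or (B) with random splits and $p_{\min}>0$. Put, respectively,*
$$\gamma=\frac{\rho s^2\mu}{|\mathcal T|n_q}\qquad\text{or}\qquad\gamma=p_{\min}s^2\mu\Big(\frac{\lambda}{\lambda+n+1}\Big)^2.$$
*Let $\delta\in(0,1)$, and let Assumptions 1 and 2 hold with $R=8\delta^{-1}\sqrt{L_1/\gamma}$. If $\eta\le\min(1/\beta,\,2\gamma/\beta^2)$, then with probability at least $1-\delta$,*
$$L_t\le\frac{2L_1}{\delta}\,e^{-\eta\gamma(t-1)}\qquad\text{for all }t\ge1.$$

In (A), the proof shows that $JJ^*\succeq s^2\mu I$. For product kernels, the uniform conditioning assumed in [8] therefore holds on the whole parameter space. In (B), the rate does not depend on $|\mathcal T|$, and it remains linear when $JJ^*$ is singular.

For arbitrary tasks, we replace the PL inequality by the following Lemma. Let $G_{xx'}=1$ if $x,x'$ have the same class, and $G_{xx'}=0$ otherwise. For $0<\epsilon\le1$, define
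$$a_\epsilon=\frac{3n(1+\log c)}{\lambda}+\log\frac c\epsilon,\qquad B_0=\frac{\|G-kI\|_F}{s\mu}\le\frac{N+k\sqrt N}{s\mu},$$
$$B=\begin{cases}\|y\|/(s\sqrt\mu)&\text{in (B)},\\ \|G\|_F/(s\mu)&\text{in (C) with the square loss},\\ a_\epsilon B_0&\text{in (C) with the cross-entropy}.\end{cases}$$

**Lemma 2.** *Consider (B) or (C), and suppose $K_\phi\succeq\mu I$. There is $\theta^*_\phi$ with $\|\theta^*_\phi\|\le B$ such that, for every task and every $\theta$,*
$$\langle\nabla_\theta L_\tau(\theta,\phi),\,\theta-\theta^*_\phi\rangle\ge L_\tau(\theta,\phi)-\epsilon.\tag{4}$$
*For the square loss, one may take $\epsilon=0$. For the sum kernel with $\mu=\mu_0/2$, one may choose $\theta^*_\phi$ independently of $\phi$.*

With the cross-entropy, the prediction is an implicit nonlinear function of $\theta$, so (4) does not follow from convexity of the loss. In general, the comparator $\theta^*_\phi$ also moves with the network. Our main Theorem needs no bound on this motion.

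**Theorem 2.** *Consider (B) or (C) with any task distribution. Fix $T\ge1$ and $\delta\in(0,1)$, and set*
$$\epsilon=1/T,\qquad\Lambda=1+2\log(1+TL_1),\qquad R=6B\Lambda/\delta.$$
*Let Assumptions 1 and 2 hold, and choose*
$$\eta=\begin{cases}\min\big(\frac{B^2}3,\ \frac1{4\beta^2},\ \frac{\delta}{16\beta^2B^2\Lambda}\big)&\text{for the cross-entropy},\\[2pt] \min\big(\frac{B^2}3,\ \frac1{4\beta\sqrt T}\big)&\text{for the square loss}.\end{cases}$$
*With probability at least $1-\delta$, the first $T$ iterates stay within distance $R$ of $w_1$, and*
$$L_T\le\frac{33B^2\Lambda}{\delta\eta T}.$$
*If the first two derivatives of $\Phi_\phi$ grow at most polynomially in $\|\phi\|$, this bound is $\tilde{\mathcal O}(1/T)$ for the cross-entropy and $\tilde{\mathcal O}(1/\sqrt T)$ for the square loss, uniformly in $\mathcal T$ and $p$.*

The growth condition holds, for example, for a Gaussian base kernel on a fully connected or convolutional network with tanh or softplus activations.

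**Corollary 1.** *Let Assumption 1 hold.*

*(i) For the product and sum kernels of Proposition 2 with $\mu_0>0$, Theorems 1 and 2 apply to every network, every $\phi_1$ and every $s>0$.*

*(ii) For any kernel with $K_{\phi_1}\succ0$, they apply with $\mu=\lambda_{\min}(K_{\phi_1})/2$ once $s$ reaches a threshold $s_0$. This threshold is independent of the number of iterations in Theorem 1, and is $\mathcal O(\log^2T)$ in Theorem 2. Taking $s=s_0$ preserves the stated rates.*

Part (ii) covers the linear kernel of Proposition 2(iii), at width $N$ and for any number of tasks. It uses the output scaling of lazy training [4]. Part (i) requires neither width nor scaling, and does not require the kernel to stay near its initial value.

For the sum kernel, smoothness can be dropped as well. The following Theorem therefore covers ReLU networks with normalized features, trained by any optimizer. Let $\Gamma=2cs^2(1+n/\lambda)^2$. For the cross-entropy, let $\mathcal E_t$ be the softmax probability assigned to wrong classes at $w_t$, averaged over tasks and queries.

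**Theorem 3.** *Consider (B) or (C) with the sum kernel and $\mu=\mu_0/2$. Update $\theta$ as in MetaProx, and let $\phi_t$ be chosen arbitrarily before batch $t$ is drawn.*

*(i) With $\eta=1/\Gamma$,*
$$\frac1T\sum_{t\le T}\mathbb EL_t\le\frac{\Gamma B^2}{T}+2\epsilon.$$
*This gives $\mathcal O(1/T)$ for the square loss and $\mathcal O(\log^2T/T)$ for the cross-entropy.*

*(ii) For the cross-entropy, use full gradients and $\eta_t=1/(\Gamma\mathcal E_t)$. For every $0<\epsilon\le1/2$, we have $\min_{t\le T}L_t<\epsilon$ whenever $T>4\Gamma B_0^2a_\epsilon$.*

Since $a_\epsilon$ is affine in $\log(1/\epsilon)$, part (ii) is a linear rate without strong convexity. Normalized and large steps are known to accelerate linear logistic regression in a similar way [13, 14]. Finally, the stochastic rate $1/T$ cannot be improved uniformly over task distributions.

**Proposition 3.** *Let $T\ge N\ge4$. Any procedure that outputs a predictor after seeing $T$ sampled tasks has expected meta-loss at least $(N-3)/(8T)$ on some instance of (B) with $n=2$ and labels $\pm1$. The same holds for (C) with $c=2$, $k=1$ and the cross-entropy.*

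In (B) with labels $\pm1$ and $K_0=I$, Theorem 3(i) gives $4N(1+n/\lambda)^2/T$. For fixed $n$, $\lambda$ and batch size, this matches the lower bound in both $N$ and $T$.

## 4 Conclusion

We proved global convergence of MetaProx without assuming a conditioned tangent kernel. The results include episodic training, where that assumption fails, and the cross-entropy loss. With a product kernel, they hold for every smooth network and every initialization of its weights.

Like Theorem 2 of [8], the guarantees concern the meta-training loss, and do not address unseen classes. The required capacity lies in the prior mean, since Assumption 2 forces $\dim\mathcal H\ge N$. We leave open the scalar-weighted prototype prior of [8], and general strongly convex losses with shared queries.

## References

[1] J. An and J. Lu. Convergence of stochastic gradient descent under a local Łojasiewicz condition for deep neural networks. arXiv:2304.09221, 2023.

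[2] R. Bassily, M. Belkin, and S. Ma. On exponential convergence of SGD in non-convex over-parametrized learning. arXiv:1811.02564, 2018.

[3] L. Bertinetto, J. F. Henriques, P. H. S. Torr, and A. Vedaldi. Meta-learning with differentiable closed-form solvers. ICLR, 2019.

[4] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[5] G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine-tuning. NeurIPS, 2020.

[6] S. Frei and Q. Gu. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. NeurIPS, 2021.

[7] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.

[8] W. Jiang, J. T. Kwok, and Y. Zhang. Effective meta-regularization by kernelized proximal regularization. NeurIPS, 2021.

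[9] K. Lee, S. Maji, A. Ravichandran, and S. Soatto. Meta-learning with differentiable convex optimization. CVPR, 2019.

[10] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma. Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems. NeurIPS, 2023.

[11] C. Liu, L. Zhu, and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. Applied and Computational Harmonic Analysis, 2022.

[12] F. Liu, W. Xu, J. Lu, G. Zhang, A. Gretton, and D. J. Sutherland. Learning deep kernels for non-parametric two-sample tests. ICML, 2020.

[13] A.-A. Musat and N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.

[14] M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. AISTATS, 2019.

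[15] Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. ICML, 2017.

[16] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? ICML, 2019.

[17] J. van Amersfoort, L. Smith, A. Jesson, O. Key, and Y. Gal. On feature collapse and deep kernel learning for single forward pass uncertainty. arXiv:2102.11409, 2021.

[18] H. Wang, R. Sun, and B. Li. Global convergence and generalization bound of gradient-based meta-learning with deep neural nets. arXiv:2006.14606, 2020.

## Appendix: Proofs

### A.1 Preliminaries

**Derivative of the base learner.** Equation (1) is the optimality condition of a strongly convex problem. Hence $u$ is unique, and so is $\alpha$. Let $D\succeq0$ be the block-diagonal Hessian of the support loss at $u$. The Jacobian of $\alpha\mapsto\lambda\alpha+\nabla\ell(F_S+K_{SS}\alpha)$ is $\lambda I+DK_{SS}$, with inverse
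$$\lambda^{-1}\big[I-D^{1/2}(\lambda I+D^{1/2}K_{SS}D^{1/2})^{-1}D^{1/2}K_{SS}\big].\tag{5}$$
This inverse has norm at most $\lambda^{-1}(1+n\|D\|/\lambda)$. By the implicit function theorem, the predictions are $C^2$ functions of $(F,K)$.

Fix $\phi$, and write $F[v]$ for the prior mean with parameter $v$. It is linear in $v$. Differentiating (1) with respect to $\theta$ in direction $v$ gives
$$\hat y_q'[v]=F_q[v]-P_qD\,F_S[v],\qquad P_q=K_{qS}(\lambda I+DK_{SS})^{-1}.\tag{6}$$
Let $\Psi_S$ and $\Psi_q$ be the operators that evaluate an element of $\mathcal H^c$ on $S$ and at $q$. Then $P_q=\Psi_q(\lambda I+\Psi_S^*D\Psi_S)^{-1}\Psi_S^*$. Since $\|\Psi_q\|\le1$ and $\|\Psi_S\|\le\sqrt n$,
$$\|P_q\|\le\sqrt n/\lambda.\tag{7}$$

**Interpolation.** Let $\Psi:\mathcal H\to\mathbb R^N$ be evaluation on the pool, so $K=\Psi\Psi^*$. If $K\succeq\mu I$, then $\|\Psi^*K^{-1}\|\le\mu^{-1/2}$.

In regression, for $h\in\mathbb R^N$, the parameter $v_h=s^{-1}\Psi^*K^{-1}h$ satisfies
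$$F[v_h]=h\ \text{ on }\mathcal X,\qquad\|v_h\|\le\|h\|/(s\sqrt\mu).\tag{8}$$
In classification, for $M\in\mathbb R^{N\times N}$, the parameter $v_M=s^{-1}\Psi^*K^{-1}MK^{-1}\Psi$ satisfies $s\Psi v_M\Psi^*=M$. Thus, in every task,
$$F_x[v_M]=\frac1k\sum_{x'\in S}M_{xx'}\,y_{x'},\qquad\|v_M\|\le\|M\|_F/(s\mu).\tag{9}$$
For the sum kernel, we apply these constructions to the fixed block of features, whose kernel matrix is $K_0/2$. The resulting parameters do not depend on $\phi$.

**The two losses.** For the cross-entropy with softmax vector $\pi$, let $\pi_y$ be the probability of the correct class. We have $1-\pi_y\le\min(1,\ell)$ and
$$\|\nabla\ell\|\le\sqrt2(1-\pi_y),\qquad\|\nabla^2\ell\|\le\operatorname{tr}\nabla^2\ell=1-\|\pi\|^2\le2(1-\pi_y).\tag{10}$$
Both this loss and the square loss satisfy $\|\nabla\ell\|^2\le2\ell$ and $\|\nabla^2\ell\|\le1$.

### A.2 Proofs of Propositions 1 and 2

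In regression, all predictions are differentiable functions of $K$ and the $N$ values of $F$. In classification, they are differentiable functions of $K$ and $s\Psi\theta\Psi^*$. In either case there are at most $2N^2$ intermediate variables, so $\operatorname{rank}J\le2N^2$. Since $J$ has at least $|\mathcal T|n_q$ rows, Proposition 1 follows.

For Proposition 2(i), the Schur product theorem gives
$$K_0\circ K'_\phi-\mu_0I=(K_0-\mu_0I)\circ K'_\phi\succeq0.$$
Part (ii) is immediate.

For (iii), $\det K_\phi$ is real analytic, so it suffices to find one $\phi$ where it is nonzero. Choose a linear functional that separates the inputs, and pass it through one unit of each layer before the last. This produces distinct values, which we order as $t_1<\dots<t_N$. Choose $b_1<t_1<b_2<\dots<b_N<t_N$, and let unit $j\le N$ of the last layer compute $\tanh(A(t-b_j))$. As $A\to\infty$, these $N$ feature columns tend to the matrix with entries $+1$ for $i\ge j$ and $-1$ otherwise. Subtracting consecutive rows shows that this matrix is non-singular. ∎

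### A.3 Proof of Lemma 1

On the ball, $F$ and $K$ have bounded derivatives up to order two, because $F$ is linear in $\theta$ and $\phi$ ranges over a compact set. Comparing the base learner's solution $f$ with $F$ gives
$$\frac\lambda2\|f-F\|^2\le\sum_{x\in S}\ell(F_x,y_x).$$
This bounds $u$, and therefore $\alpha$.

Differentiating (1) twice expresses the derivatives of $\hat y_q$ as sums of products of (5), $\alpha$, derivatives of $F$ and $K$, and derivatives of $\ell$ up to order three. They are therefore bounded. For the square loss and the cross-entropy, each factor is polynomially bounded in the quantities listed in the Lemma.

Now use
$$\nabla_w\ell=(\nabla\hat y_q)^*\nabla\ell,\qquad \nabla_w^2\ell=(\nabla\hat y_q)^*\nabla^2\ell\,\nabla\hat y_q+\sum_j\partial_j\ell\,\nabla^2\hat y_{q,j}.$$
In (A), $|\ell'|^2$ is at most a constant times $\ell$ on bounded sets, by strong convexity and boundedness of $\ell''$. In (B) and (C), $\|\nabla\ell\|^2\le2\ell$. Averaging over queries gives the first three bounds. The additional cross-entropy bounds follow from (10). ∎

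### A.4 Proof of Lemma 2

**Square loss.** Take $\theta^*_\phi=v_y$ in (B) and $\theta^*_\phi=v_G$ in (C). By (8) and (9), this prior mean equals the labels on $S\cup Q$ in every task. Hence $\alpha=0$ and $\hat y_q=y_q$. The predictions are affine in $\theta$, so the left side of (4) equals $2L_\tau$.

**Cross-entropy.** Let $v=v_{G-kI}$, so $\|v\|\le B_0$. By (9) and the disjointness of $S$ and $Q$, we have $F_q[v]=y_q$ on the queries and $F_S[v]=0$ on the support. Equation (6) then gives
$$\hat y_q'[v]=y_q\quad\text{for every task and every }\theta.\tag{11}$$

Next, we differentiate in the direction $\theta$ itself. By (1) and (6),
$$\xi_q:=\hat y_q-\hat y_q'[\theta]=P_q\big[(\lambda I+DK_{SS})\alpha+DF_S\big]=P_q\big[Du-\nabla\ell(u)\big].$$
Consider one support input, with softmax vector $\pi$ of entropy $H\le\log c$. Its block of $Du$ has entries
$$\pi_j\Big(u_j-\sum_i\pi_iu_i\Big)=\pi_j(\log\pi_j+H).$$
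This block has $\ell_1$ norm at most $2\log c$, however large $u$ is. The corresponding block of $\nabla\ell(u)$ has norm at most $\sqrt2$. Together with (7), these bounds give
$$\sqrt2\,\|\xi_q\|\le\frac{\sqrt2\,n(\sqrt2+2\log c)}\lambda\le\frac{3n(1+\log c)}\lambda.$$

Set $\theta^*_\phi=a_\epsilon v$. By (11), $\hat y_q'[\theta-\theta^*_\phi]=\hat y_q-(\xi_q+a_\epsilon y_q)$. Convexity of $\ell$ in the logits yields
$$\big\langle\nabla\ell(\hat y_q,y_q),\,\hat y_q'[\theta-\theta^*_\phi]\big\rangle\ge\ell(\hat y_q,y_q)-\ell(\xi_q+a_\epsilon y_q,\,y_q).$$
The last loss is at most $c\exp(\sqrt2\|\xi_q\|-a_\epsilon)\le\epsilon$. Averaging over $q$ proves (4). ∎

### A.5 Proof of Theorem 1

**The PL inequality in (A).** Let $h$ assign a number to every task–query pair. Each query input belongs to only one task, so $h$ defines a vector on $\mathcal X$ that vanishes off the queries. In particular, it vanishes on every support set. By (6), $J(v_h,0)=h$. Hence $\|h\|^2\le\|J^*h\|\,\|v_h\|$, and (8) gives $JJ^*\succeq s^2\mu I$.

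Strong convexity implies $|\ell'|^2\ge2\rho\ell$. Summing over all task–query pairs,
$$\|\nabla L\|^2\ge\frac{s^2\mu}{(|\mathcal T|n_q)^2}\sum_{\tau,q}|\ell'(\hat y_q,y_q)|^2\ge2\gamma L.$$

**The PL inequality in (B).** Let $e=F-y\in\mathbb R^N$. Draw a task and a uniform query $q$, and put $U=S\cup\{q\}$ and $\Omega=(K_{UU}+\lambda I)^{-1}$. Block inversion gives the usual leave-one-out formula
$$\hat y_q-y_q=e_q-K_{qS}(K_{SS}+\lambda I)^{-1}e_S=\frac{(\Omega e_U)_q}{\Omega_{qq}}.$$
We have $\Omega_{qq}\le1/\lambda$ and $\Omega\succeq(\lambda+n+1)^{-1}I$. Under random splits, $q$ is uniform in $U$ given $U$. With $\kappa=\lambda^2/(\lambda+n+1)^2$, it follows that
$$2L\ge\kappa\,\mathbb E\frac{\|e_U\|^2}{n+1}=\kappa\,\mathbb Ee_q^2\ge\kappa p_{\min}\|e\|^2.$$
The residuals are linear in $e$, so $\langle\nabla_\theta L,v_e\rangle=2L$. For $e\ne0$, (8) gives
$$\|\nabla L\|^2\ge4s^2\mu L^2/\|e\|^2\ge2\gamma L.$$
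For $e=0$, we have $L=0$ and the inequality is trivial.

**Exit from the ball.** Let $\zeta$ be the first $t$ with $\|w_t-w_1\|>R$. Let $\mathbb E_t$ denote expectation given the history before batch $t$. Since $\eta\beta\le1$, each step with $t<\zeta$ stays in the ball of radius $R+1$. Lemma 1 and Jensen's inequality give $\mathbb E_t\|g_t\|^2\le\beta L_t$.

Split $g_t$ into $\nabla L_t$ and a martingale difference. Orthogonality of these differences gives, for every $T$,
$$R\,\mathbb P(\zeta\le T)\le\mathbb E\|w_{\zeta\wedge T}-w_1\|\le\mathbb E\sum_{t<\zeta\wedge T}\eta\|\nabla L_t\|+\Big(\eta^2\beta\,\mathbb E\sum_{t<\zeta\wedge T}L_t\Big)^{1/2}.\tag{12}$$

**Convergence.** For $t<\zeta$, Taylor's theorem, the PL inequality and $\eta\le2\gamma/\beta^2$ give
$$\mathbb E_tL_{t+1}\le L_t-\eta\|\nabla L_t\|^2+\tfrac12\eta^2\beta^2L_t\le L_t-\tfrac\eta2\|\nabla L_t\|^2\le(1-\eta\gamma)L_t.$$
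Concavity of the square root and the PL inequality also give
$$\mathbb E_t\sqrt{L_{t+1}}\le\sqrt{L_t}-\tfrac14\eta\sqrt{2\gamma}\,\|\nabla L_t\|.$$
Summing these two inequalities up to $\zeta$,
$$\mathbb E\sum_{t<\zeta}L_t\le\frac{L_1}{\eta\gamma},\qquad\mathbb E\sum_{t<\zeta}\eta\|\nabla L_t\|\le\sqrt{8L_1/\gamma}.$$
If $L_1=0$, the iterates never move. Otherwise, the right side of (12) is at most $4\sqrt{L_1/\gamma}$, so $\mathbb P(\zeta<\infty)\le\delta/2$.

Finally, $e^{\eta\gamma(t-1)}L_t\mathbf 1_{\{t<\zeta\}}$ is a nonnegative supermartingale. By the maximal inequality, it ever exceeds $2L_1/\delta$ with probability at most $\delta/2$. ∎

### A.6 Proof of Theorem 2

We keep the stopping time $\zeta$. Both step sizes satisfy $\eta\beta\le1/4$, so (12) applies. The one-step estimates below are on the event $\{t<\zeta\}$.

**Step 1: descent.** We claim that
$$\mathbb E_tL_{t+1}\le L_t-\eta\|\nabla L_t\|^2+\eta^2\nu_tL_t,\tag{13}$$
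where $\nu_t=\beta^2$ for the square loss and $\nu_t=\beta^2L_t$ for the cross-entropy.

The first case follows directly from Lemma 1. In the second, $\|\nabla\log L\|\le\beta$ and the step has length at most $\eta\beta\le1/(4\beta)$. Thus $L\le2L_t$ along the step, and the Hessian there has norm at most $2\beta L_t$. Taylor's theorem and $\mathbb E_t\|g_t\|^2\le\beta L_t$ prove the claim.

**Step 2: a Lyapunov function.** Define
$$V_t=\|\theta_t\|^2+4B^2\log(1+L_t/\epsilon).$$
Averaging (4) over tasks and using $\|\theta^*_{\phi_t}\|\le B$ gives
$$\langle\nabla_\theta L_t,\theta_t\rangle\ge L_t-\epsilon-B\|\nabla L_t\|.$$
Consequently,
$$\mathbb E_t\|\theta_{t+1}\|^2-\|\theta_t\|^2\le-2\eta(L_t-\epsilon)+2\eta B\|\nabla L_t\|+\eta^2\beta L_t.$$
By (13) and concavity of the logarithm, the expected increment of the second term of $V_t$ is at most
$$-\frac{4\eta B^2\|\nabla L_t\|^2}{L_t+\epsilon}+4B^2\eta^2\nu_t\le\eta(L_t+\epsilon)-4\eta B\|\nabla L_t\|+4B^2\eta^2\nu_t,$$
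where we used the arithmetic–geometric mean inequality.

The step sizes give $3\eta\epsilon\le B^2/T$ and $\eta^2\beta L_t\le\eta L_t/4$. The term $4B^2\eta^2\nu_t$ is at most $\eta L_t/4$ for the cross-entropy, and at most $B^2/T$ for the square loss. Adding the two increments,
$$\mathbb E_tV_{t+1}\le V_t-\tfrac\eta2L_t-2\eta B\|\nabla L_t\|+2B^2/T.$$
Since $V_t\ge0$ and $V_1+2B^2=2B^2\Lambda$, summation yields
$$\mathbb E\sum_{t\le T,\ t<\zeta}\eta L_t\le4B^2\Lambda,\qquad\mathbb E\sum_{t\le T,\ t<\zeta}\eta\|\nabla L_t\|\le B\Lambda.\tag{14}$$

**Step 3: the iterates stay in the ball.** By (14), the right side of (12) is at most $B\Lambda+B\sqrt\Lambda\le2B\Lambda$. Hence $\mathbb P(\zeta\le T)\le\delta/3$. The radius $R$ does not depend on $\beta$ or $\eta$, so the choice of constants is not circular.

**Step 4: the last iterate.** Put
$$A_t=\sum_{i<t\wedge\zeta}\eta^2\nu_i,\qquad X_t=e^{-A_t}L_t\mathbf 1_{\{t<\zeta\}}.$$
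By (13), $X_t$ is a nonnegative supermartingale. Therefore (14) gives
$$\mathbb EX_T\le\frac1T\sum_{t\le T}\mathbb EX_t\le\frac{4B^2\Lambda}{\eta T}.$$
For the square loss, $A_T\le1/16$. For the cross-entropy, (14) gives $\mathbb EA_T\le4\eta\beta^2B^2\Lambda\le\delta/4$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\zeta>T$, $A_T\le1$ and $X_T\le12B^2\Lambda/(\delta\eta T)$. On this event $L_T\le eX_T$, and $12e<33$.

**Step 5: the rates.** At $\theta_1=0$, the base learner has norm at most $(\frac2\lambda\sum_{x\in S}\ell(0,y_x))^{1/2}$. Thus $L_1$ is bounded independently of $\mathcal T$ and $p$. It follows that $B,\Lambda=\mathcal O(\log T)$ and $R=\mathcal O(\log^2T)$. Under the growth condition, Lemma 1 makes $\beta$ polylogarithmic in $T$. Substituting $\eta$ gives the stated rates. ∎

### A.7 Proof of Corollary 1

In (i), Proposition 2 gives Assumption 2 for every radius.

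In (ii), continuity gives $r>0$ such that $K_\phi\succeq\mu I$ for $\|\phi-\phi_1\|\le r$. Since $\theta_1=0$, the value $L_1$ does not depend on $s$. The radius in either Theorem therefore equals $R_1/s$, where $R_1$ is its value at $s=1$. Take $s_0=R_1/r$. In Theorem 2, $s_0=\mathcal O(\log^2T)$, and $\beta$ remains polylogarithmic by Lemma 1. ∎

### A.8 Proof of Theorem 3

For either prior mean, $\|F_x[v]\|\le s\sqrt c\,\|v\|$. Equations (6) and (7), with $\|D\|\le1$, give
$$\|\hat y_q'[v]\|\le s\sqrt c\,(1+n/\lambda)\|v\|=\sqrt{\Gamma/2}\,\|v\|.$$
Hence $\|\nabla_\theta L_\tau\|^2\le\Gamma L_\tau$. For the cross-entropy, (10) also gives $\|\nabla_\theta L_t\|\le\sqrt\Gamma\,\mathcal E_t$. No derivative in $\phi$ is used.

(i) Let $\theta^*$ be the fixed comparator of Lemma 2. With $\eta=1/\Gamma$,
$$\mathbb E_t\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\eta(L_t-\epsilon)+\eta L_t.$$
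Summing over $t$ proves the bound. Take $\epsilon=0$ for the square loss and $\epsilon=1/T$ for the cross-entropy.

(ii) Let $v$ be the fixed direction in (11), and put $\theta^\circ=2a_\epsilon v$. Equation (11) gives $\langle\nabla_\theta L_t,v\rangle=-\mathcal E_t$. Together with (4),
$$\langle\nabla_\theta L_t,\theta_t-\theta^\circ\rangle\ge L_t-\epsilon+a_\epsilon\mathcal E_t.$$
Here $a_\epsilon\ge\log4>1$. If $L_t\ge\epsilon$, the step therefore decreases $\|\theta_t-\theta^\circ\|^2$ by at least $(2a_\epsilon-1)/\Gamma\ge a_\epsilon/\Gamma$. Initially this quantity is at most $4a_\epsilon^2B_0^2$. Thus $L_t\ge\epsilon$ for all $t\le T$ implies $T\le4\Gamma B_0^2a_\epsilon$. ∎

### A.9 Proof of Proposition 3

Give $x_1$ and $x_3$ the first class, and $x_2$ the second. Assign independent uniform classes to $x_4,\dots,x_N$. In regression, encode the classes as $\pm1$.

For $i\ge3$, task $i$ has support $\{x_1,x_2\}$ and query $x_i$. Each task $i\ge4$ has probability $1/(2T)$, and task 3 has the remaining probability.

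A given task $i\ge4$ is absent from the sample with probability at least $1/2$. On that event, its query label is uniform and independent of the returned predictor. Its expected loss is then at least $1/2$ for the square loss, and at least $\log2>1/2$ for the cross-entropy. The expected meta-loss is therefore at least
$$(N-3)\cdot\frac1{2T}\cdot\frac12\cdot\frac12=\frac{N-3}{8T}.$$
Some fixed assignment of classes attains at least this average. ∎
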